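# Superpolynomial Selection Sets for Spectral Clustering via Gaussian Affinity Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

A selective test for two estimated clusters slides them along a line and conditions on the positions at which the algorithm finds them again. Nakamura (2026) showed that, for spectral clustering of $n$ points on unweighted neighborhood graphs, these positions form $O(n^3)$ intervals that can be listed. That argument leaves Gaussian affinities unresolved.

We show that no polynomial bound holds for Gaussian affinities with normalized Laplacians. With two clusters in $\mathbb R^3$, the selection set can have $n^{\Omega(\log n)}$ components, because one coordinate of the second eigenvector changes sign that often. Smoothness is not the cause: rational kernels allow only polynomially many such changes. When the number of clusters grows and Lloyd's algorithm does the rounding, we give a Gaussian model satisfying the null hypothesis under which the set has $2^{\Omega(n)}$ components with high probability. For this pipeline it is NP-hard to distinguish a selective $p$-value near zero from one near one, and #P-hard to compute it to $n$ bits.

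## 1 Introduction

A test that compares two clusters must account for their having been found in the same data. The conditional approach reduces this task to one dimension. It perturbs the data along a line, records where the tested clusters reappear, and truncates a $\chi$ law to that set. Its cost therefore depends on how complicated the set is.

Gao, Bien and Witten (2024) computed the set efficiently for several hierarchical linkages. For $k$-means, Chen and Witten (2023) noted that conditioning only on the final partition might require exponential enumeration, and conditioned on every iterate instead. Parametric programming avoids such extra conditioning by visiting the pieces of the line in turn (Le Duy and Takeuchi, 2022; Miyata et al., 2026). Nakamura (2026) applied this approach to spectral clustering. An $\varepsilon$-graph changes $O(n^2)$ times along the line and a $k$-NN graph changes $O(n^3)$ times, for any dimension and number of clusters.

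Nakamura contrasts these graphs with Gaussian affinities under the heading of a tractability dichotomy. The evidence on the Gaussian side is that the breakpoints solve transcendental equations. This leaves open the possibility that there are few of them and that a numerical line search finds them quickly. We rule out that possibility by showing that **Gaussian spectral clustering can carry out a computation whose input is the perturbation parameter**.

The closest lower bounds concern tuning parameters. Regularization paths can have exponentially many pieces (Gärtner, Jaggi and Maria, 2012; Mairal and Yu, 2012). Balcan and Sharma (2021) separate threshold graphs from Gaussian graphs in semi-supervised min-cut labeling as the graph parameter varies. In our problem the bandwidth is fixed, the labels come from eigenvectors, and the output clusters themselves dictate the motion. We know of no earlier superpolynomial lower bound or hardness result for this selection set.

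**Contributions.**

1. **Two clusters.** In dimension three the selection set can have $n^{\Omega(\log n)}$ components, even when rounding only takes signs (Theorem 1).
2. **Rational kernels.** With the same rounding, every fixed positive rational kernel gives $n^{O(1)}$ components (Proposition 2).
3. **Typical null data.** With many clusters, exponentially many intervals can be needed even to approximate the set (Theorem 3).
4. **Hardness of the $p$-value.** Approximating the $p$-value is NP-hard, whether or not one lists intervals (Theorem 4).

## 2 Setup and selective test

**Model.** The rows of $X\in\mathbb R^{n\times d}$ are independent, with $x_i\sim N(\mu_i,\sigma^2I_d)$ and $\sigma$ known. For disjoint index sets $C_a,C_b$, put
$$\nu_i=\frac{1\{i\in C_a\}}{|C_a|}-\frac{1\{i\in C_b\}}{|C_b|}.$$
The null hypothesis is $H_0:\nu^\top\mu=0$.

**Perturbation path.** Let $T=\|X^\top\nu\|$ and $\pi=X^\top\nu/T$. For $\phi\ge0$, define
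$$X'(\phi)=X+\frac{\phi-T}{\|\nu\|^2}\,\nu\pi^\top .$$
This displaces $C_a$ relative to $C_b$ by $(\phi-T)\pi$.

**Spectral pipeline.** As in Ng, Jordan and Weiss (2002), set $W_{ii}=0$ and $W_{ij}=\exp(-\|x_i-x_j\|^2/2)$ for $i\ne j$. Any other fixed bandwidth amounts to rescaling the data. Let $D$ be the degree matrix and $P=D^{-1}W$. Write $\lambda_1\le\dots\le\lambda_n$ for the eigenvalues of $I-P$.

The pipeline is *valid* if $\lambda_K<\lambda_{K+1}$. In that case, let the columns of $F\in\mathbb R^{n\times K}$ span the first $K$ eigenvectors, with $F^\top DF=I$. The Laplacian $L_{\rm rw}$ embeds point $i$ as the row $F_i$. The Laplacian $L_{\rm sym}$ with row normalization embeds it as $F_i/\|F_i\|$. Every result below holds for either choice.

**Rounding.** *Lloyd rounding* takes as initial centers the embedded points with $K$ prescribed indices, as a fixed pseudorandom seed would. We call these points the seeds. It runs to convergence or to a cap of at least $K$ iterations. For $K=2$, *sign rounding* splits the points by the sign of the second eigenvector, and is invalid if a coordinate vanishes.

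**Selective $p$-value.** The selection set is
$$S=\{\phi\ge0:\text{the pipeline is valid on }X'(\phi)\text{ and returns both }C_a\text{ and }C_b\}.$$
With $\mathbb P_{\rm ref}$ denoting the law of $\sigma\|\nu\|\chi_d$, the $p$-value is
$$p=\frac{\mathbb P_{\rm ref}(S\cap[T,\infty))}{\mathbb P_{\rm ref}(S)}.$$
Our proofs are unchanged if one conditions on the whole partition, or on $C_a,C_b$ being the two largest clusters.

## 3 The Gaussian side of the dichotomy

**Theorem 1 (Two clusters in three dimensions).** *Let $K=2$ and $d=3$, with Lloyd or sign rounding. There is $c>0$ such that, for infinitely many $n$, the selection set of the returned pair has at least $n^{c\log n}$ connected components for all $X$ in a nonempty open subset of $\mathbb R^{n\times3}$.*

**Proposition 2 (Rational kernels).** *Replace the affinity by $\kappa(\|x_i-x_j\|^2)$, where $\kappa$ is a fixed rational function that is finite and positive on $[0,\infty)$. For $K=2$ with sign rounding, $S$ has $n^{O(1)}$ components, uniformly in $d$ and $X$.*

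The next two results use Lloyd rounding, with
$$n=12m+14,\qquad d=8m+7,\qquad K=4m+2,\qquad m\to\infty. \tag{1}$$

**Theorem 3 (Exponentially many intervals under the null).** *There are $\mu$, $\sigma>0$ and a pair $C_a,C_b$ satisfying $H_0$ such that, for $X$ drawn from the model:*

1. *The pipeline returns this pair with probability $1/2+o(1)$.*
2. *With probability $1-o(1)$, every union $U$ of at most $2^{n/13}$ intervals satisfies $\mathbb P_{\rm ref}(U\triangle S)\ge1/2-o(1)$. In particular, $S$ has more than $2^{n/13}$ components.*

**Theorem 4 (Hardness).** *Take as input rational $X$ and $\sigma$, together with two clusters that the pipeline returns on $X$. For some $c>0$, it is NP-hard to distinguish $p\le2^{-cn}$ from $p\ge1-2^{-cn}$. Computing $p$ to within $2^{-n}$ is #P-hard.*

Thus, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm decides on all inputs whether the test rejects at level $0.05$. The supplement contains all proofs.

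**Remark 5 (Finiteness survives).** The pipeline is a semialgebraic function of $W$, so $S$ is definable in the real exponential field. By Wilkie (1996), it is a finite union of points and intervals. What fails for Gaussian affinities is the polynomial bound on their number.

**Remark 6 (The role of the eigenvector).** Two Gaussian weights either coincide along the path or cross at most twice. Any rule that uses only the order of the weights therefore has $O(n^4)$ breakpoints. Together with Proposition 2, this shows that the growth in Theorem 1 comes from combining exponential weights with the eigenvector computation.

## 4 Circuits inside the spectral pipeline

### 4.1 Averaging circuits

**Definition 7.** An *averaging circuit* is a stochastic matrix $Q$ with $K$ disjoint pairs of indices $\{k,k'\}$, called *wells*, such that $Q_{kk'}=Q_{k'k}=1$. Its positive entries among the remaining indices must form an acyclic digraph. Let $H_{ik}$ be the probability that the chain started at $i$ ends in well $k$.

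Write $\rho(h)=h/\|h\|_q$, where $q=1$ for $L_{\rm rw}$ and $q=2$ for $L_{\rm sym}$. The next lemma is an elementary form of the principle that slow eigenvectors approximate absorption probabilities (Bovier et al., 2002). The norm $\|\cdot\|_\infty$ is the largest absolute row sum.

**Lemma 8.** *There is an absolute constant $C$ with the following property. Suppose $\|P-Q\|_\infty\le\epsilon\le(Cn^6)^{-1}$. Suppose also that, for some $\Delta>0$, the ratio $D_{ii}/\Delta$ is within $\epsilon$ of $1$ on the wells and of $0$ elsewhere. Then the pipeline is valid, and $F$ can be chosen so that*
$$\sqrt{2\Delta}\,F=H+O(n^5\epsilon)\quad\text{entrywise}.$$
*Up to a common similarity, the embedded points are within $O(n^6\epsilon)$ of the points $\rho(H_i)$.*

### 4.2 Computing with one eigenvector

**Definition 9.** An *exponential program* of length $s$ is a sequence of functions $Z_1=1,Z_2,\dots,Z_s$ of a real variable $\theta$. Each later function is $Z_i+Z_j$ or $ce^{a\theta}Z_i$, for earlier indices $i,j$ and real constants $a$ and $c\ne0$.

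**Proposition 10.** *Suppose $Z_s$ is nonzero at $\theta_1<\dots<\theta_J$ and positive at one or more of these points. For $K=2$ and either rounding, there are $X\in\mathbb R^{n\times3}$, with $s\le n=O(s^2)$, and $0<\phi_1<\dots<\phi_J$ such that the returned pair satisfies*
$$\phi_j\in S\iff Z_s(\theta_j)>0 .$$
*The same holds for all matrices sufficiently close to $X$.*

*Proof sketch.* Only edges between the two clusters vary along the path, and their endpoints must keep their labels. We therefore store each $Z_i$ as a small difference between two eigenvector coordinates in the same cluster. Passing that difference to the other cluster multiplies it by an exponential. A mirror copy of the circuit cancels the common part, leaving one coordinate with the sign of $Z_s$. A perturbed cubic lattice supplies the weights. ∎

### 4.3 Computing with the rounding step

**Definition 11.** A *threshold program* of length $m$ has rational coefficients $b_i,c_{ij}$. On input $t\in[0,1]$ it computes
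$$\ell_i=t+b_i+\sum_{j<i}c_{ij}y_j,\qquad y_i=1\{\ell_i>0\},\qquad i=1,\dots,m.$$
It *accepts* if $y_m=1$. The input is *$\gamma$-clear* if $|\ell_i|\ge\gamma$ for all $i$.

**Proposition 12.** *Given a threshold program and a rational $\gamma\in(0,1]$, one can construct in polynomial time a rational matrix $\mu$ with dimensions (1), a rational $r>0$, disjoint sets $C_a,C_b$ of equal size, and indices $i_+\in C_a$, $i_-\in C_b$. They satisfy $\nu^\top\mu=0$, $\mu_{i_\pm,1}=0$ and the following property. Suppose $\max_i\|x_i-\mu_i\|\le r$ and*
$$t(X)=\frac12+\frac{x_{i_+,1}-x_{i_-,1}}{4r}$$
*is $\gamma$-clear. Then the pipeline is valid. If the program accepts $t(X)$, the output is a fixed partition whose two largest clusters are $C_a,C_b$. Otherwise neither set is a cluster.*

*Proof sketch.* On a mirror-symmetric point set, two Lloyd centers act as a threshold network with symmetric weights. A clock makes this network execute the program. Two distant observations magnify $t(X)$ so that it dominates every other effect of moving the data by $r$. ∎

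Lloyd's algorithm was used to simulate circuits by Roughgarden and Wang (2016), and clocked symmetric networks appear in Orponen (1996). Our programs extract binary digits, as in VC-dimension lower bounds (Bartlett, Maiorov and Meir, 1998). The additional requirement here is that the simulation arise from a spectral embedding and survive noise in every coordinate.

## 5 Discussion

**Consequences for inference.** Theorem 3 shows that any method listing the intervals of $S$ takes exponential expected time under some null models. Theorem 4 concerns the value $p$ in the worst case. Neither excludes other valid tests, such as the Monte Carlo tests of Chen and Gao (2026). In Theorem 1 the constructed direction $\pi$ is a coordinate axis, so the bound also applies to Nakamura's feature-wise selection set.

**Fixed $K$.** We do not know whether $n^{\Omega(\log n)}$ is the true order for two clusters. By Proposition 10, any exponential program with more sign changes would improve it. Sums of products of sparse polynomials in $e^\theta$ are such programs. The superpolynomial root counts that Frijio (2026) obtains for them are smaller than the path-sum counts used here.

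**Assumptions and limitations.** We use normalized Laplacians, zero diagonal and a fixed bandwidth. The Lloyd results use prescribed seed indices. The examples span widely separated scales; in Theorem 3, $\sigma$ is exponentially small compared with the bandwidth. Its null hypothesis equates the two average means, and we make no claim under the global null. Theorem 1 counts components and does not bound their reference mass.

## 6 Conclusion

The polynomial description of the selection set for neighborhood graphs does not extend to Gaussian affinities. It already fails for two clusters in three dimensions. With many clusters it can fail exponentially on typical null data, and the selective $p$-value is NP-hard to approximate.

---

# Supplementary Material

## S1 Full Proofs

### S1.1 Proof of Lemma 8

Rescale $W$ so that $\Delta=1$. Listing the wells first,
$$Q=\begin{pmatrix}E&0\\B&A\end{pmatrix},\qquad E^2=I,\qquad A^n=0.$$
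On the circle $|z-1|=1/n$ we have $\|(z-E)^{-1}\|_\infty\le2n$ and
$$\|(z-A)^{-1}\|_\infty\le\sum_{j<n}|z|^{-j-1}\le4n.$$
Hence $\|(z-Q)^{-1}\|_\infty\le10n^2$, and no matrix on the segment from $Q$ to $P$ has an eigenvalue on the circle.

Like $Q$, the matrix $P$ therefore has exactly $K$ eigenvalues inside the circle. Its spectrum is real and at most $1$, so these are its $K$ largest eigenvalues. This proves validity.

Integrating the resolvent identity around the circle shows that the spectral projectors satisfy $\|\Pi_P-\Pi_Q\|_\infty=O(n^3\epsilon)$. Since $QH=H$, the matrix $G=\Pi_PH$ equals $H+O(n^3\epsilon)$ entrywise. The degree hypothesis gives $G^\top DG=2I+O(n^4\epsilon)$ entrywise, an error of $O(n^5\epsilon)$ in operator norm. Take $F=G(G^\top DG)^{-1/2}$.

All admissible choices of $F$ differ by an orthogonal matrix. The last claim now follows from $\|H_i\|_1=1$ and $\|H_i\|_2\ge n^{-1/2}$. ∎

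### S1.2 Proof of Proposition 10 and Theorem 1

Throughout the proof of the proposition, $\theta$ ranges over $\{\theta_1,\dots,\theta_J\}$.

**Step 1: an averaging network.** We build an acyclic network with two sources $\oplus,\ominus$, of values $+1,-1$. Every other node *reads* one or two earlier nodes, and its value $f$ is their weighted average. Each node has a *side*, $+$ or $-$, and the sources lie on the sides of their values. Arc weights have the form $ce^{a\theta}$ with $c>0$, where $a=0$ unless the endpoints lie on opposite sides.

The weights depend on a parameter $\eta\to0$, but the graph does not. A pair $(v,v')$ on one side *carries* $Z$ if
$$f(v)-f(v')=\kappa\,(Z+o(1))$$
for some $\kappa=\kappa(\eta)>0$ independent of $\theta$. We simulate the program as follows.

- **The constant 1.** Put $v,v'$ on side $+$. Let $v$ read $\oplus$ alone, and let $v'$ read $\oplus,\ominus$ with weights $1,\eta$.
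- **Multiplication.** Suppose $(u,u')$ carries $Z_i$. Put $v,v'$ on the opposite side. Each reads the source on its own side with weight $1$. They read $u,u'$, respectively, with weight $\omega=\eta e^{a\theta}$. The difference is multiplied by $\omega/(1+\omega)$, so $(v,v')$ carries $e^{a\theta}Z_i$. Absorb $|c|$ into $\kappa$, and exchange $v,v'$ if $c<0$.
- **Addition.** Suppose $(u_i,u_i')$ and $(u_j,u_j')$ carry $Z_i,Z_j$, with factors $\kappa_i,\kappa_j$. After multiplying the second by $1$ once or twice, the pairs are distinct and on the same side. Put $v,v'$ on that side. Let $v$ read $u_i,u_j$ and let $v'$ read $u_i',u_j'$, both with weights $1/\kappa_i,1/\kappa_j$. Then $(v,v')$ carries $Z_i+Z_j$.

Every node has value $\pm1+o(1)$, according to its side.

Next give each non-source node $u$ a mirror node $\bar u$ on the opposite side. It reads the mirrors of the inputs of $u$ with the same weights, the two sources being mirrors of each other. By induction, $f(\bar u)=-f(u)$ exactly.

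Let $(v,v')$ carry $Z_s$. Add a node $*$ on side $+$ that reads $v$ and $\overline{v'}$ with weights $1$. Then $f(*)=(f(v)-f(v'))/2$. This tends to zero and has the sign of $Z_s$ for small $\eta$.

A *copy* is a node that reads a single node on its own side. By inserting chains of copies, we may assume that each node is read at most twice. The network now has $O(s)$ nodes and maximum degree at most four.

**Step 2: a lattice drawing.** Place node $i$ at $(10i,10i,0)$, and give the arcs meeting it distinct directions $u\in\{\pm e_1,\pm e_2\}$. Number the arcs $1,2,\dots$ so that the last one reads $\oplus$. Route arc $j$ as follows.

1. From each endpoint, take two steps in the assigned direction $u$.
2. Climb to height $2j$ and take three more steps in direction $u$.
3. Join the two ends at that height by a shortest path in the grid $\{x\equiv5\text{ or }y\equiv5\pmod{10}\}$.

Different arcs run horizontally at heights at least two apart. Each vertical column is nonadjacent to all other routes, and shortest paths have no chords. Thus we obtain an induced subgraph of $\mathbb Z^3$ with $O(s^2)$ vertices. Write $g_v$ for the position of vertex $v$.

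On the route of an arc by which $v$ reads $u$, make the interior vertices a chain of copies of $u$. Let $v$ read the last copy with the original weight. Every edge between opposite sides is now horizontal. Its read endpoint lies on no other such edge and on no vertical edge.

**Step 3: Gaussian weights.** Let $\operatorname{rk}$ number the vertices in topological order, with readers later. If $v$ reads $u$ with weight $ce^{a\theta}$, give the undirected edge the weight
$$\omega_{uv}(\theta)=\delta^{\operatorname{rk}(v)}ce^{a\theta}.$$
As $\delta\to0$, the random walk from a non-source vertex moves only to its inputs, in the required proportions.

Set $\zeta_v=0$ except at the read endpoints of edges between opposite sides. At those, choose $\zeta$ so that its value at the $+$ endpoint minus its value at the $-$ endpoint is $-a$. For a large $R$, choose vectors $b_v\in\mathbb R^3$ such that, on every edge,
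$$\langle g_v-g_u,\,b_v-b_u\rangle=-\log\omega_{uv}(0)-\tfrac12R^{1/2}(\zeta_v-\zeta_u)^2 .$$
The edges parallel to $e_k$ form disjoint paths and constrain only the $k$th coordinates. A solution therefore exists, with $b_v=O(R^{1/2})$ when everything but $R$ is fixed. Define
$$x_v(\theta)=Rg_v+R^{-1}b_v+\bigl(R^{1/4}\zeta_v+R^{-1/4}\theta\,1\{v\text{ on side }+\}\bigr)e_3 .$$

The last term is equal at the two ends of a vertical edge. Expanding the square gives, on every edge,
$$\tfrac12\|x_v(\theta)-x_u(\theta)\|^2=\tfrac12R^2-\log\omega_{uv}(\theta)+O(R^{-1/4}).$$
Thus $W_{uv}=e^{-R^2/2}\omega_{uv}(\theta)(1+o(1))$. Nonadjacent pairs have weight at most $e^{-(1-o(1))R^2}$, which is negligible in comparison.

Duplicate each source, on its own side, to form a well. The reader of a source is a copy, so no value changes.

Finally, add a point on side $+$ at height $R^3+R^{-1/4}\theta$. Choose its horizontal coordinates so that the two sides have equal horizontal means; these coordinates are $O(R)$. Its weights to the other points are negligible. Its own transition probabilities concentrate on the highest lattice level, which consists of copies of $\oplus$, so we give it the value $1$.

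Fix $\eta$, then take $\delta$ small, and then take $R$ large. Lemma 8 applies with $\Delta=1$, with $\epsilon$ as small as we wish, and with
$$H_v=\tfrac12\bigl(1+f(v),\,1-f(v)\bigr).$$

**Step 4: rounding.** The second eigenvector is $Fw$ for a unit vector $w$ orthogonal to $F^\top D\mathbf1$. The latter vector tends to $\sqrt2(1,1)$ as $\epsilon\to0$. So the eigenvector tends to $\pm f/2$, and sign rounding splits the points by the sign of $f$.

For Lloyd rounding, label the points so that the two sources are the seeds. In the embedding $\rho(H_v)$, the first assignment follows the sign of $f$, strictly. As $\eta\to0$, all points except $*$ tend to $e_1$ or $e_2$, and $*$ tends to a point equidistant from them.

In that limit, the center that receives $*$ moves toward it by a positive fraction of the distance, at most $1/3$. Every point is then strictly nearest to its own center. Since $n$ does not depend on $\eta$, the first assignment is a strict fixed point for small $\eta$. This persists in the true embedding when $\epsilon$ is small enough.

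Let $C_a,C_b$ be the sides $+$ and $-$. Either rounding returns them on $X(\theta)$ exactly when $Z_s(\theta)>0$. Moreover,
$$X(\theta)^\top\nu=(\phi_0+R^{-1/4}\theta)e_3,\qquad\text{where }\phi_0\to\infty\text{ as }R\to\infty.$$
Take $X=X(\theta_i)$ for some $i$ with $Z_s(\theta_i)>0$, and put $\phi_j=\phi_0+R^{-1/4}\theta_j$. Then $X'(\phi_j)$ is a translate of $X(\theta_j)$. Only finitely many strict inequalities were used, so the conclusion persists near $X$. ∎

**Proof of Theorem 1.** We use the following theorem (Carstensen, 1983; Mulmuley and Shah, 2001; see Gajjar and Radhakrishnan, 2019, Theorem 1). *For every large $N$ there is an acyclic digraph on $N$ vertices, with two terminals and arc costs affine in $\theta$, whose minimum terminal-to-terminal path cost $h(\theta)$ has $N^{\Omega(\log N)}$ breakpoints.*

We turn these breakpoints into sign changes. Hrubeš (2020) gives a related passage from vertices of Newton polygons to real roots. Put
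$$G(\theta)=\sum_{\text{paths}}e^{-\beta\,\mathrm{cost}(\theta)},$$
so that $-\beta^{-1}\log G\to h$ as $\beta\to\infty$. Summing along the digraph in topological order multiplies any given function by any translate of $G$ in $O(N^2)$ program steps. Hence
$$Z(\theta)=G(\theta-u)G(\theta+u)-e^{\beta\kappa}G(\theta)^2$$
has a program of length $O(N^2)$.

The function $h$ is concave and piecewise linear. For small $u>0$, the quantity $2h(\theta)-h(\theta-u)-h(\theta+u)$ vanishes midway between consecutive breakpoints. At every breakpoint it is at least $2\kappa$, for a suitable $\kappa>0$. For large $\beta$, therefore, $Z$ is positive at the breakpoints and negative at the midpoints. Proposition 10 gives $N^{\Omega(\log N)}$ components with $n=O(N^4)$. ∎

### S1.3 Proof of Proposition 2

Multiply $W(\phi)$ by the product of the denominators of its entries, taken positive. This leaves $P$ unchanged and makes the entries polynomials of degree $O(n^2)$. Put $M(\phi,\lambda)=(1-\lambda)D-W$. Its determinant and the entries of its adjugate are $O(n^2)$ bivariate polynomials of degree $O(n^3)$.

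Cylindrical algebraic decomposition splits the $\phi$-axis into $n^{O(1)}$ points and intervals (Basu, Pollack and Roy, 2006, Chapters 5 and 11). Above each, the plane is divided into ordered graphs of continuous functions and the bands between them. All these polynomials have constant signs on each graph and band.

The eigenvalue $\lambda_1=0$ is simple, so $\lambda_2$ is the second distinct root of $\det M$. Above each base interval it therefore follows a single graph. On that graph, $\operatorname{adj}M=0$ if $\lambda_2=\lambda_3$. Otherwise $\operatorname{adj}M=cff^\top$, where $c\ne0$ and $f$ is the second eigenvector. The signs of the entries determine both validity and the unordered sign partition. Membership in $S$ is thus constant on each base interval. ∎

### S1.4 Proof of Proposition 12

All implied constants in this proof are absolute. The hypothesis on $X$ gives $t=t(X)\in[0,1]$.

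**Step 1: a symmetric threshold network.** Let $V$ consist of data nodes $v_1,\dots,v_m$ and clock nodes $k_1,\dots,k_m$. Put
$$A=2+\sum_i|b_i|+\sum_{j<i}|c_{ij}|,\qquad A'=2+2mA.$$
For $0\le\tau\le m$, define
$$\vartheta_i(\tau)=\begin{cases}b_i&\text{if }\tau=i-1,\\ A&\text{if }\tau=m\text{ and }i<m,\\ -A&\text{otherwise.}\end{cases}$$
Set $\beta_{v_i}=\vartheta_i(0)$, $\beta_{k_1}=A'$, and $\beta_{k_\tau}=-A'$ for $\tau>1$. Define a symmetric matrix $M$ by
$$M_{v_iv_j}=c_{ij}\ \ (j<i),\qquad M_{v_ik_\tau}=\vartheta_i(\tau)-\vartheta_i(\tau-1),\qquad M_{k_\tau k_{\tau+1}}=2A'.$$
Its other off-diagonal entries are zero, and $M_{vv}=2+|\beta_v|+\sum_{u\ne v}|M_{uv}|$. In particular, $M\succeq2I$.

Starting from $B_0=\emptyset$, iterate
$$B_{\tau+1}=\{v:h_v(B_\tau)>0\},\qquad h_v(B)=t+\beta_v+\sum_{u\in B}M_{uv}.$$
We claim that, for $\tau\le m$,
$$B_\tau=\{k_1,\dots,k_\tau\}\cup\{v_i:i\le\tau,\ y_i=1\}.$$
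The induction step has three cases.

- A member of $B_\tau$ has $h_v\ge2$, because of the diagonal entry.
- The next clock has $h\ge A'-2mA=2$. Later clocks have $h\le1-A'+2mA=-1$.
- A data node $v_i\notin B_\tau$ has $h=t+\vartheta_i(\tau)+\sum_{v_j\in B_\tau}M_{v_iv_j}$. This equals $\ell_i$ if $i=\tau+1$. Otherwise it has the sign of $\vartheta_i(\tau)$ and magnitude at least $1$.

Once all clocks are present, the last formula shows that every remaining $v_i$ with $i<m$ joins, while an absent $v_m$ stays out. Thus $B_{m+1}$ is a fixed point. It equals $V$ on acceptance and $V\setminus\{v_m\}$ on rejection. Throughout, $|h_v|\ge\gamma$.

**Step 2: an ideal embedding.** Index the coordinates of $\mathbb R^K$ by $(u,\pm)$, with $u\in\{0\}\cup V$. For $\xi\in\mathbb R\times\mathbb R^V$ with $\|\xi\|_1\le1$, define
$$Y(\xi)_{u,\pm}=\max(\pm\xi_u,0)+a\,1\{u=0\},$$
where $a\ge0$ is chosen so that $\|Y(\xi)\|_q=1$. Exchanging the $+$ and $-$ coordinates maps $Y(\xi)$ to its mirror image $Y(-\xi)$.

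Let $\psi(x)=(e^x-1)/(e^{qx}+1)^{1/q}$. This function is smooth and odd, with $\psi(1)>0.4$ and $\psi'(1)>0$. It satisfies
$$\rho(e^xe_{0,+}+e_{0,-})=Y(\psi(x),0).$$
Put $\Lambda=\sum_{u,v}|M_{uv}|$ and $\eta=c_0\gamma/\Lambda^2$, for a small rational constant $c_0>0$. Define
$$\alpha=2/\psi'(1),\qquad x(t)=1-\eta(t-\tfrac12),\qquad g(t)=\tfrac{11}2+\psi(x(t)).$$
Take a Cholesky factorization $M=U^\top U$, and define $z$ by
$$U^\top z=\alpha g(0)\eta^{-1}\mathbf1+M\mathbf1+2\beta .$$

The *active* points are the following mirror pairs $Y(\pm\xi)$.

| Type | Number of pairs | $\xi$ |
|---|---|---|
| anchor | $5$ | $(1,0)$ |
| amplifier | $1$ | $(\psi(x(t)),0)$ |
| bias | $1$ | $(\tfrac12,\eta^2z)$ |
| node $v\in V$ | $1$ each | $\xi_v=(-\alpha\eta^3,\eta^2Ue_v)$ |

There are $N=2m+7$ pairs. Since $M\succeq2I$ and $\Lambda\ge m+\|\beta\|_1$, the $V$-parts of all these vectors have total $\ell_1$ norm $O(c_0)$. Add two *spectator* points at each $e_{v,\pm}$ with $v\in V$, for a total of $12m+14$ points. Take one seed at each coordinate vector.

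We show by induction that the spectator pairs remain separate clusters, and that the other two centers $c_\pm$ remain mirror images. The $(0,+)$ and $(0,-)$ coordinates of an active point $Y$ sum to at least $1-O(c_0)$. The same holds for $c_\pm$, and $\|c_\pm\|\le1$. So the average of the squared distances from $Y$ to $c_+$ and $c_-$ is at most $\|Y\|^2+O(c_0)$.

The squared distance from $Y$ to a spectator center is at least $\|Y\|^2+1-O(c_0)$. Hence active points choose $c_+$ or $c_-$, with a constant margin. Spectators coincide with their own centers and are at distance at least $1-O(c_0)$ from all others.

The first assignment sends $Y(\xi)$ to the center given by the sign of $\xi_0$, with margin $2|\xi_0|$ in squared distance. For $B\subseteq V$, put $s=2\cdot\mathbf1_B-\mathbf1$. Say that the partition is in *state* $B$ if the $+$ cluster consists of the points $Y(\xi)$ of the first seven pairs and the points $Y(s_v\xi_v)$. The initial state is then $\emptyset$.

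In state $B$, mirror symmetry gives
$$\|Y(\xi)-c_-\|^2-\|Y(\xi)-c_+\|^2=\frac2N\langle\xi,\Xi\rangle,\qquad \Xi=\bigl(g(t)-\alpha\eta^3\mathbf1^\top s,\ \eta^2(z+Us)\bigr).$$
For the first seven pairs, $\langle\xi,\Xi\rangle\ge1$, so their labels do not change. Since $g(t)=g(0)-\psi'(1)\eta t+O(\eta^2)$, the remaining pairs satisfy
$$\langle\xi_v,\Xi\rangle=-\alpha\eta^3g(t)+O(m\eta^6)+\eta^4(U^\top z+Ms)_v=2\eta^4\bigl(h_v(B)+O(\eta)\bigr).$$
For small $c_0$, the $O(\eta)$ term has magnitude at most $\gamma/2$.

Lloyd's algorithm therefore follows $B_0,B_1,\dots$ and reaches its final partition within $m+2\le K$ assignments. Every assignment has margin $\Omega(\eta^5/n)$. The run is unchanged if each point is moved by a small constant times $\eta^5/n$.

Let $C_a,C_b$ be the $+$ and $-$ clusters in state $V$. On rejection the two points of $v_m$ are exchanged, so neither set is a cluster.

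**Step 3: the data.** Name the coordinate vectors of $\mathbb R^d$ as follows. The first is $e_1$. There is one vector $E_k$ for each of the $K$ embedding coordinates. There is a private vector for each of the $4m+2$ node and bias points, which we call *probes*. The last two are $f_+,f_-$. This gives $d=8m+7$.

Take an integer $R$ of order $C(n+\log(1/\eta))$, with $C$ a large constant. Put $r=2^{-R}$ and $L=\eta/(4r)$, so that $L\ge R^2$. The rows of $\mu$ are the following.

- **Wells.** Well $k$ consists of a *port* $RE_k$ and its partner $(R+1)E_k$. The ports receive the seed indices, and $i_\pm$ are the ports of the wells $(0,\pm)$. These two wells supply two anchor pairs. The other wells supply the spectators.
- **Probes.** The probe with ideal position $Y$ is $R^{-1}\sum_k\log(Y_k+e^{-R})E_k$ plus $2R$ times its private vector.
- **Amplifiers.** These are $R^{-1}E_{0,\pm}\mp Le_1-\sum_{v\in V}(E_{v,+}+E_{v,-})$.
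- **Balancers.** The remaining three anchor pairs are
$$\mu_{i_\pm}+3Lf_\pm,\qquad\mu_{i_\pm}+9Lf_\pm\pm w,\qquad\mu_{i_\pm}-12Lf_\pm .$$

Round the probe coordinates along the $E_k$ to rationals in $[-1,1]$, with error at most $r/n$. Then choose $w$ so that $\nu^\top\mu=0$ exactly. The $f_\pm$ components already cancel, so $w\perp f_\pm$ and $\|w\|\le L+O(nR)\le2L$. These computations use rational linear algebra and elementary functions evaluated to polynomially many bits. They take polynomial time.

The table assigns each point a set of *targets* and lists squared distances at $\mu$.

| Point | Targets | Other points |
|---|---|---|
| well point | its mate: $1$ | at least $R^2$ |
| probe | all ports: $5R^2+O(R)$ | a partner exceeds its port by at least $2R-1$; the rest are at least $8R^2$ |
| amplifier | $i_+,i_-$: $L^2+R^2+O(R)$ | other well points exceed a target by at least $2R-1$; the rest are at least $L^2+4R^2$ |
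| first balancer | well $(0,\pm)$: at most $9L^2+1$ | at least $9L^2+R^2$ |
| second balancer | first balancer of its sign: at most $40L^2$ | at least $81L^2$ |
| third balancer | well $(0,\pm)$: at most $144L^2+1$ | at least $144L^2+R^2$ |

In each row, every non-target exceeds some target by at least $R$. The diameter is $O(L)$, so passing from $\mu$ to $X$ changes squared distances by $O(Lr)=O(1)$.

Delete the non-target entries of $P$ and renormalize its rows. The result is an averaging circuit $Q$, and the hypotheses of Lemma 8 hold with $\Delta=e^{-1/2}$ and $\epsilon=O(ne^{-R/2})$.

It remains to identify $H$. The rows for wells and balancers are the required coordinate vectors. A probe's row is proportional to the vector with entries $(Y_k+e^{-R})(1+O(Rr))$. For an amplifier at $y$, the log-odds of stepping to $i_+$ rather than $i_-$ are
$$\Bigl\langle y-\frac{x_{i_+}+x_{i_-}}2,\ x_{i_+}-x_{i_-}\Bigr\rangle=\pm1\mp L(x_{i_+,1}-x_{i_-,1})+O(Rr)=\pm x(t)+O(Rr).$$

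Up to a similarity, every embedded point is therefore within $O(n^7Re^{-R/2})$ of its ideal position. For large $C$ this is below the tolerance of Step 2. ∎

### S1.5 Proof of Theorem 3

Apply Proposition 12 with $\gamma=4^{-m}$ to the program
$$\ell_i=t-2^{-i}-\sum_{j<i}2^{-j}y_j. \tag{S1}$$
An input at distance at least $\gamma$ from $2^{-m}\mathbb Z$ is clear, and $y_i$ is then its $i$th binary digit. Outside a subset of $[0,1]$ of length $2^{1-m}$, inputs are thus clear and are accepted exactly when they lie in
$$G=\{t\in\mathbb R:\lfloor2^mt\rfloor\text{ is odd}\}.$$

If $t$ has a unimodal density $f\le f_*$, then every interval $I$ satisfies
$$\bigl|\Pr(t\in I\cap G)-\Pr(t\in I\setminus G)\bigr|\le2^{-m}f_* . \tag{S2}$$
Indeed, each superlevel set of $f\,1_I$ is an interval, and within it the lengths of $G$ and its complement differ by at most $2^{-m}$.

Set $\sigma=r/(4n)$. Since $nd\le n^2$, we have $\|X-\mu\|_F\le r/2$ with probability $1-o(1)$. The variable $t(X)$ is Gaussian with density $O(n)$. Proposition 12 and (S2) give the first claim.

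Under $H_0$, the direction $\pi$ is uniform on the sphere, so $|\pi_1|\ge1/n$ with probability $1-o(1)$. Fix $X$ satisfying this bound and $\|X-\mu\|_F\le r/2$. Because $\nu^\top\mu=0$,
$$X'(\phi)-\mu=\Bigl(I-\frac{\nu\nu^\top}{\|\nu\|^2}\Bigr)(X-\mu)+\frac{\phi\,\nu\pi^\top}{\|\nu\|^2}.$$
The clusters have equal size, so the rows of the last term have norm at most $\phi/2$. Proposition 12 therefore applies at clear inputs with $\phi\le r$. The range $\phi\le r$ has reference probability $1-o(1)$.

The map $\phi\mapsto t(X'(\phi))$ is affine with slope $\pi_1/(4r)$, and we use it to identify $\phi$ with $t$. The $\chi_d$ density is unimodal and bounded by an absolute constant, and $\|\nu\|=\Theta(n^{-1/2})$. Under $\mathbb P_{\rm ref}$, the variable $t$ thus has a unimodal density bounded by $O(n^{5/2})$. It follows that $\mathbb P_{\rm ref}(S\triangle G)=o(1)$.

Write $U$ as a disjoint union of at most $2^{n/13}$ intervals. Applying (S2) to each of them and to $\mathbb R$ gives
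$$\mathbb P_{\rm ref}(U\triangle G)=\mathbb P_{\rm ref}(G)-\mathbb P_{\rm ref}(U\cap G)+\mathbb P_{\rm ref}(U\setminus G)\ge\tfrac12-O\bigl(2^{n/13-m}n^{5/2}\bigr).$$
The error tends to zero because $m=(n-14)/12$. ∎

### S1.6 Proof of Theorem 4

Let $\Phi$ be a NAND circuit with $k$ inputs, and let $J$ be its number of satisfying assignments. By adding unused inputs, we may assume that $k$ is large and that $\Phi$ has at most $k$ gates. Deciding whether $J>0$ remains NP-hard, and computing $J$ remains #P-hard.

Identify assignments with integers $0\le j<2^k$, and put
$$G=\bigl[\tfrac34-2^{-5k},\tfrac34\bigr)\ \cup\bigcup_{j:\,\Phi(j)=1}\bigl[\tfrac34+j2^{-3k},\ \tfrac34+(j+1)2^{-3k}\bigr).$$
The first interval corresponds to one pattern of the first $5k$ binary digits. The others correspond to a fixed pattern of $2k$ digits followed by the digits of $j$. Membership in $G$ is therefore decided from $5k$ digits by $O(k)$ NAND gates.

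Extract these digits by (S1). Implement each gate by $\ell=t+6-4y_i-4y_{i'}$, which always has magnitude at least $1$. This gives a threshold program with $5k\le m=O(k)$.

Apply Proposition 12 with $\gamma=2^{-n^4}$. Put $\sigma=r/(4n)$ and $t_{\rm obs}=\frac34-2^{-7k}$, and take
$$X=\mu+4r\bigl(t_{\rm obs}-\tfrac12\bigr)\frac{\nu e_1^\top}{\|\nu\|^2}.$$
The input $t_{\rm obs}$ is clear and accepted, so the pipeline returns $C_a,C_b$.

The path is $X'(\phi)=\mu+\phi\,\nu e_1^\top/\|\nu\|^2$. On it $t=\frac12+\phi/(4r)$, and Proposition 12 applies to every clear $t\le1$. Under the reference law, $t=\frac12+s\chi_d$ with $s=\|\nu\|/(16n)$, so $s^{-2}=\Theta(n^3)$. Its density is proportional to
$$f(t)=(4t-2)^{d-1}\exp\Bigl(-\frac{(t-\frac12)^2-\frac1{16}}{2s^2}\Bigr),\qquad t\ge\tfrac12 .$$

We need three estimates.

- The set $G$ lies within $4^{-k}$ of $\frac34$, so $f=1+O(n^34^{-k})$ on $G$.
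- On $[\frac12,1]$ we have $f\le e^{O(n^3)}$. Inputs within $\gamma$ of $2^{-5k}\mathbb Z$ therefore contribute $e^{-\Omega(n^4)}$ to the integral of $f$. All other inputs in this range are clear.
- The tail satisfies $\int_1^\infty f=e^{-\Omega(n^3)}$.

Comparing the selected mass above and below $t_{\rm obs}$ now gives
$$\frac p{1-p}=\frac{2^{-7k}+J2^{-3k}}{2^{-5k}-2^{-7k}}\bigl(1+O(n^34^{-k})\bigr)=\bigl(4^{-k}+4^kJ\bigr)\bigl(1+O(n^34^{-k})\bigr).$$
Thus $p\le2^{-k}$ if $J=0$, and $p\ge1-2^{-k}$ if $J\ge1$. Since $k=\Theta(n)$, this proves NP-hardness.

Finally, $J\le2^k$, so $4^{-k}p/(1-p)=J+o(1)$ and $1-p\ge8^{-k}/3$. An error of $2^{-n}\le2^{-60k}$ in $p$ changes $4^{-k}p/(1-p)$ by $o(1)$. Rounding to the nearest integer recovers $J$, which proves #P-hardness. ∎
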